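# Ideal GAN Training Makes the Generator Doubly Exponentially Steep

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator has to be steep in order to fit well-separated modes. We ask how steep it becomes when it is trained. We study the Non-Saturating GAN as a particle model with an optimal discriminator and unlimited capacity, on four Gaussians of variance $\sigma^2$ at the corners of a square. The best generator has Lipschitz constant $\sigma e^{1/(2\sigma^2)}$. We prove that training converges to an exact generator, but that for almost every linear initialization its Jacobian at the latent origin has norm
$$\exp\Big((\Lambda+o(1))\sqrt{2/\pi}\;\sigma^{-1}e^{1/(2\sigma^2)}\Big)\qquad(\sigma\to0),$$
with an explicit $\Lambda>0$. Every moment of the Jacobian of order greater than one is also doubly exponential. The cause is a saddle of the discriminator that persists while the mode weights slowly equalize. An early stopping rule based on the discriminator's gradient does not detect this growth. The same results hold for the flow map of the Fokker–Planck equation.

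## 1 Introduction

A Generative Adversarial Network (GAN) represents a distribution as the image of Gaussian noise under a generator $g$. If the distribution has separated modes, the Jacobian $J_g$ must be large somewhere. Lower bounds on its supremum (Tanielian et al., 2020; Salmona et al., 2022) and on its moments (Tam et al., 2026) make this precise. These bounds apply to every generator, so they cannot distinguish a trained generator from the best one.

Anonymous (n.d.) brings training into the picture. That paper defines the *steepness* $\mathcal S(g)=\sup\|J_g\|_{\max}$, regards the Non-Saturating GAN (NSGAN) as a particle model, and studies the evolution of steepness for a single Gaussian target. For multimodal targets, it interprets growing steepness as the process that removes samples from between the modes. This suggests a question: **does training make the generator only about as steep as the data require?**

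We show that it does not, on that paper's own four-mode example. Appendix A discusses further related work.

### 1.1 Motivation

In one dimension the answer is yes. Particles cannot overtake each other, so convergent training from a monotone generator ends at a monotone transport map. Such a map has the least possible Lipschitz constant (Salmona et al., 2022).

Now take the planar target
$$p=\frac14\sum_{s\in\{\pm1\}^2}\mathcal N(s,\sigma^2I_2).$$
The least Lipschitz constant of a generator of $p$ is exactly $\sigma e^{1/(2\sigma^2)}$. The lower bound is that of Salmona et al. (2022) for two Gaussians, applied to one coordinate. The product of the two monotone maps attains it (Mikulincer & Shenfeld, 2022, Theorem 2).

Suppose that the two coordinates of the initial samples are correlated. Then two opposite modes receive too much mass, and the other two receive too little. At the centre of the square, particles flow in from the heavy modes and out towards the light ones. Almost no mass takes this route, but the flow there pulls neighbouring particles apart at a rate of order $\sigma^{-4}$. It continues until the weights equalize, which takes an exponentially long time. Table 1 shows the outcome.

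Table 1: Three exact generators of the same distribution.

| Generator | Jacobian norm at the latent origin |
|---|---|
| Product of monotone maps | $\sigma e^{1/(2\sigma^2)}$ |
| Trained from an isotropic initialization | $\sigma e^{1/(2\sigma^2)}$ |
| Trained from a correlated initialization | $\exp\big(\Theta(\sigma^{-1}e^{1/(2\sigma^2)})\big)$ |

### 1.2 Our Contributions

**A pointwise description of ideal training.** After a transient, four mode weights determine the discriminator and its first two derivatives on every fixed ball, up to exponentially small errors. The weights solve an explicit nonlinear equation (section 3).

**A doubly exponential law for the trained generator.** We find the exact leading term of $\log\|J_g(0)\|$ during training and in the limit. We deduce lower bounds on steepness and on Jacobian moments, and show that the mechanism does not need symmetry (section 4).

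**A blind spot of early stopping.** The metric proposed by Anonymous (n.d.) is exponentially small while this growth takes place (section 5).

## 2 Preparatory Work

Section 2.1 sets up the training dynamics, and section 2.2 defines the mode weights. All proofs not given in the text are in appendix B.

### 2.1 How to Model Ideal Training?

Let $z\sim\mathcal N(0,I_2)$, let $\rho_t$ be the density of $g_t(z)$, and put $u=\rho_t/p$. The optimal discriminator is $d=1/(1+u)$. In the particle model, NSGAN moves samples with velocity $\nabla d/d$ (Yi et al., 2023; Anonymous, n.d.). We work in continuous time and let the generator follow the particles exactly.

**Definition 2.1.** *Fix $\nu\in\{0,1\}$. Ideal training is the evolution*
$$\partial_tg_t=v(t,g_t),\qquad v=-\nabla q,\qquad q=\log(\nu+u).$$
*The case $\nu=1$ is NSGAN. The case $\nu=0$ is the Fokker–Planck flow.*

**Assumption 2.1.** *The initial generator is $g_0(z)=Az+\mu$. The matrix $A$ is invertible, and $A,\mu$ do not depend on $\sigma$.*

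Write $\varepsilon=\sigma^2$. Then $p(x)=p_1(x_1)p_1(x_2)$, where
$$p_1(y)=(2\pi\varepsilon)^{-1/2}e^{-(1+y^2)/(2\varepsilon)}\cosh(y/\varepsilon).$$
Put $b=\nabla\log p$, $L=\Delta+b\cdot\nabla$, and
$$\beta(u)=u-\nu\log(1+u),\qquad w=\beta(u),\qquad a=\beta'(u)=1-\nu e^{-q}.$$
Since $\nabla w=u\nabla q$, the continuity equation for $\rho_t$ has the equivalent forms
$$\partial_tu=Lw,\qquad \partial_tw=aLw,\qquad \partial_tq=aLq+|\nabla q|^2.\tag{1}$$

Throughout, $\sigma$ is small, $\|\cdot\|$ is the operator norm, and $B_R$ is the ball of radius $R$ about the origin. Positive constants $C,c$ may depend on fixed parameters such as $A,\mu,R$, but never on $\varepsilon$ or $t$. We write **$P$ for a bound of the form $C\varepsilon^{-C}$** and **$\omega$ for a bound of the form $Ce^{-c/\varepsilon}$**. All of these may change from line to line.

**Proposition 2.1.** *For all sufficiently small $\sigma$ and every $R>0$, the following hold.*

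1. *Equation (1) has a smooth global solution with $u\ge c\varepsilon$. It is unique in the growth class specified in appendix B.1.*
2. *The function $q$ and each of its space-time derivatives are bounded by $P$ on $[0,\infty)\times B_R$.*
3. *$\|v(t,\cdot)\|_{C^1(B_R)}\le e^{C/\varepsilon}\exp(-c\varepsilon e^{-1/(2\varepsilon)}t)$.*
4. *The set $\Omega$ of latent points with bounded global trajectories is open and has full measure. The law of $g_t(z)$ is $\rho_t$. As $t\to\infty$, $g_t$ converges in $C^1_{\rm loc}(\Omega)$ to a generator $g_\infty$ whose law is exactly $p$.*

Thus ideal training succeeds in distribution. We take suprema over $\Omega$, so that $\mathcal S(g_t)\ge\frac12\|J_{g_t}(z)\|$ for every $z\in\Omega$.

### 2.2 Measuring the Mode Weights

Fix a smooth odd function $f$ supported in $\{1/2\le|y|\le3/2\}$, with $0\le f\le1$ on $[0,\infty)$ and $f=1$ on $[3/4,5/4]$. Define an odd function $H$ and a number $T>0$ by
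$$H'(y)=\frac1{Tp_1(y)}\int_y^\infty fp_1,\qquad H(\infty)=1.$$
The function $H$ is a smoothed sign, and $T$ will be the time needed to move mass between modes.

**Lemma 2.2.** *We have $|H|\le1$ and $L[H(x_i)]=-f(x_i)/T$. Each derivative of $H$ is bounded by $P$, and $|H-\operatorname{sign}|+|H'|\le\omega$ on $\{|y|\ge1/2\}$. As $\varepsilon\to0$,*
$$T\sim(\pi\varepsilon/2)^{3/2}e^{1/(2\varepsilon)},\qquad H(\varepsilon\xi)\to h(\xi):=\frac2\pi\int_0^\xi\operatorname{sech}\quad\text{in }C^2_{\rm loc}.$$

For $s\in\{\pm1\}^2$, let $Q_s$ be the quadrant containing $s$, and set
$$H_s(x)=\tfrac14\big(1+s_1H(x_1)\big)\big(1+s_2H(x_2)\big),\qquad U_s(t)=4\int H_s\rho_t.$$
Thus $U_s$ measures the weight of mode $s$ relative to its correct weight $1/4$. Since $|LH_s|\le1/T$ and $0\le w\le u$, equation (1) gives
$$0\le U_s\le4,\qquad|\dot U_s|\le4/T,\qquad U_s(0)=4\rho_0(Q_s)+o(1).\tag{2}$$

## 3 The First Stage of Ideal Training — Settling

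By the time $t_0=\sqrt T$, the generated modes have the right shapes, while by (2) their weights have barely moved. From then on, the weights determine the flow.

**Theorem 3.1.** *For all $t\ge t_0$ and every fixed $R$,*
$$\Big\|u(t)-\sum_sU_s(t)\mathbf 1_{Q_s}\Big\|_{L^1(p)}\le\omega,\tag{3}$$
$$\Big\|w(t)-\sum_s\beta(U_s(t))H_s\Big\|_{C^2(B_R)}\le\omega,\tag{4}$$
$$T\dot U_s=\frac12\sum_{s'\sim s}\big(\beta(U_{s'})-\beta(U_s)\big)+O(\omega).\tag{5}$$
*Here $s'\sim s$ ranges over the two corners adjacent to $s$.*

The essential estimate is (4). The centre of the square has density about $e^{-1/\varepsilon}$, so an integrated estimate such as (3) says nothing about the flow there.

## 4 The Second Stage of Ideal Training — Rebalancing

### 4.1 Stretching at a Saddle

We use the following version of the classical invariant cone argument.

**Lemma 4.1.** *On the closure of the square $(-r,r)^2$ and a compact time interval, consider a $C^1$ vector field $\lambda(t)(y_1,-y_2)+e(t,y)$ with $\lambda>0$. Suppose that, for some $\eta\le1/4$,*
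$$|\partial_je_i|\le\eta\lambda(t),\qquad|e_i(t,0)|\le\eta\lambda(t)r.$$
*Put $\Theta=\int\lambda\,dt$. The initial points whose trajectories stay in the open square form a set of area at least $4r^2e^{-(1+2\eta)\Theta}$. At each of them, the Jacobian of the flow map has norm at least $e^{(1-2\eta)\Theta}$.*

### 4.2 Evolution of the Generator's Jacobian

Let $\mu=0$, and let $\varrho$ be the correlation coefficient of the two coordinates of $Az$. It is nonzero for almost every $A$. For $|m|<1$, define
$$M(m)=\frac{\beta(1+m)-\beta(1-m)}2,\qquad\bar U(m)=\beta^{-1}\Big(\frac{\beta(1+m)+\beta(1-m)}2\Big).$$
The limiting imbalance $\bar m$ between the two diagonals solves
$$\bar m'=-2M(\bar m),\qquad\bar m(0)=m_0:=\tfrac2\pi\arcsin|\varrho|,$$
and decreases to $\bar m(\infty)=0$. Finally, put
$$\Lambda(\tau)=\frac12\int_{\bar m(\tau)}^{m_0}\frac{dm}{\bar U(m)},\qquad\Gamma=\sqrt{\frac2\pi}\;\frac{e^{1/(2\sigma^2)}}\sigma.$$

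**Theorem 4.2.** *Suppose $\mu=0$ and $\varrho\ne0$. Fix $\tau\in(0,\infty]$ and let $\sigma\to0$.*

1. *At the latent origin,*
$$\log\|J_{g_{\tau T}}(0)\|=(\Lambda(\tau)+o(1))\,\Gamma.$$
*In particular, $\mathcal S(g_\infty)\ge\exp\big((\Lambda(\infty)-o(1))\Gamma\big)$.*
2. *For every fixed $\alpha>1$,*
$$\log\mathbb E\|J_{g_{\tau T}}(z)\|^\alpha\ge\big((\alpha-1)\Lambda(\tau)-o(1)\big)\Gamma.$$
3. *For fixed $R$, every trajectory that stays in $B_R$ satisfies $\log\|J_{g_t}(z)\|\le Pe^{1/(2\sigma^2)}$ for all $t\le\infty$.*

For the Fokker–Planck flow, $\bar U=1$ and $\Lambda(\infty)=\arcsin|\varrho|/\pi$. For NSGAN, convexity and monotonicity of $\beta$ give $1\le\bar U(m)\le1+|m|$, so
$$\tfrac12\log(1+m_0)\le\Lambda(\infty)\le\tfrac12m_0.$$
To indicate the scale, take $\varrho=1/2$ and the variance $\sigma^2=0.0125$ used in the experiments of Anonymous (n.d.). The logarithm of the optimal Lipschitz constant is about $38$. The leading term $\Lambda(\infty)\Gamma$ exceeds $2\times10^{17}$.

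The change of variables formula gives $|\det J_{g_\infty}(0)|=\sigma^2e^{1/\sigma^2}$ for every $A$. Hence the doubly exponential stretching in one direction comes with doubly exponential compression in another. If instead $AA^\top$ is scalar, the solution has all the symmetries of the square, so $\nabla v(t,0)$ is scalar. Both singular values of $J_{g_\infty}(0)$ then equal $\sigma e^{1/(2\sigma^2)}$, as stated in table 1.

The phenomenon occurs in every dimension $n\ge2$. One may append independent coordinates that have the same Gaussian law under the data and the initialization, which leaves $u$ unchanged.

### 4.3 Initializations Without Symmetry

When $\mu\ne0$, the origin is no longer a fixed point and the saddle can move. The stretching persists whenever the initial weights form a checkerboard. Write $\operatorname{cond}(g)=\sup_\Omega\|J_g\|\|J_g^{-1}\|$.

**Theorem 4.3.** *Suppose that each of two opposite quadrants has strictly more $\rho_0$-mass than each of the other two. There are $c,\tau_*>0$ such that, for small $\sigma$ and $t_0\le t<t'\le\tau_*T$,*
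$$\operatorname{cond}(g_t)\operatorname{cond}(g_{t'})\ge c\exp\big(c(t'-t)/\sigma^4\big).$$
*In particular, $\sup_t\operatorname{cond}(g_t)\ge e^{c'\Gamma}$ for some $c'>0$.*

The hypothesis is an open condition on $(A,\mu)$, and it includes all the initializations of theorem 4.2. The conclusion is weaker, since it concerns the condition number during training.

## 5 What Does Early Stopping See?

For four modes at spacing $2$, the rule of Anonymous (n.d.) stops training when, after a warm-up, the $3/4$ quantile of $|\nabla d/d|$ over generated samples exceeds $1/\sigma$. We consider its population version.

**Corollary 5.1.** *For $\nu=1$ and all $t\ge t_0$, we have $\rho_t(|\nabla d/d|>\omega)\le\omega$. Hence the rule never fires after time $t_0$.*

*Proof.* On $\{1/2\le|x_1|,|x_2|\le2\}$, lemma 2.2 and (4) give $|\nabla w|\le\omega$. Since $u\ge c\varepsilon$, we get $|v|=|\nabla w|/u\le\omega$ there. The complement has $p$-mass at most $\omega$, and therefore $\rho_t$-mass at most $\omega$ by (3). □

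All of the leading-order growth in theorem 4.2 takes place after $t_0$. By (3), this growth is not needed to remove samples from between the modes. At time $t_0$, the generated law is already exponentially close in total variation to a reweighted mixture of the four true Gaussians.

## 6 Conclusion

Ideal training can reach the data distribution exactly and still produce a generator whose steepness is exponential in the steepness of the best one. Four Gaussians in the plane and any fixed nonzero initial correlation suffice. The excess is created while training corrects the mode weights.

These results concern the idealized dynamics, and we make no claim about how a finite network responds to them. Our upper bound covers trajectories that stay in a fixed ball, and we do not bound the supremum over the whole latent plane. It remains open which other arrangements of modes produce the same effect.

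## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.

Anonymous. Magnifying the three phases of GAN training — fitting, refining and collapsing. Manuscript under review, n.d.

D. G. Aronson. Regularity properties of flows through porous media. *SIAM J. Appl. Math.*, 17, 1969.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

G. Conforti and K. Eichinger. A coupling approach to Lipschitz transport maps. arXiv:2502.01353, 2025.

L. C. Evans and P. R. Tabrizian. Asymptotics for scaled Kramers–Smoluchowski equations. *SIAM J. Math. Anal.*, 48, 2016.

M. Fathi, D. Mikulincer, and Y. Shenfeld. Transportation onto log-Lipschitz perturbations. arXiv:2305.03786, 2023.

Y.-J. Huang and Y. Zhang. GANs as gradient flows that converge. *JMLR*, 24, 2023.

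Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 354, 2012.

O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 133, 2022.

D. McBride, P. Khandagale, C. Garcia-Cardona, and Y. T. Lin. Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081, 2026.

D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. arXiv:2201.01382, 2022. We use the sharp constant in the revised arXiv version.

A. Odena, J. Buckman, C. Olsson, T. B. Brown, C. Olah, C. Raffel, and I. Goodfellow. Is generator conditioning causally related to GAN performance? In *ICML*, 2018.

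J. M. Ottino. *The Kinematics of Mixing*. Cambridge University Press, 1989.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

M. A. Peletier, G. Savaré, and M. Veneroni. From diffusion to reaction via Γ-convergence. *SIAM J. Math. Anal.*, 42, 2010.

A. Salmona, V. De Bortoli, J. Delon, and A. Desolneux. Can push-forward generative models fit multimodal distributions? In *NeurIPS*, 2022.

E. Tam, Q. Liu, B. Engelhardt, and R. Bai. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.

U. Tanielian, T. Issenhuth, E. Dohmatob, and J. Mary. Learning disconnected manifolds: a no GAN's land. In *ICML*, 2020.

M. Yi, Z. Zhu, and S. Liu. MonoFlow: rethinking divergence GANs via the perspective of Wasserstein gradient flows. In *ICML*, 2023.

## A Additional Literature Review

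**Jacobians of generators.** A lower bound valid for all generators of our target cannot exceed $\sigma e^{1/(2\sigma^2)}$, either for the Lipschitz constant or for an $L^\alpha$ norm of the Jacobian. This applies to the bounds of Salmona et al. (2022) and Tam et al. (2026). Theorem 4.2 gains a further exponential by using the dynamics. Odena et al. (2018) observed experimentally that generators often become ill-conditioned during training. We do not claim that our mechanism explains their experiments. Huang & Zhang (2023) proved convergence in distribution for the particle model of the vanilla GAN.

**Langevin transport maps.** For $\nu=0$, the map $g_\infty\circ g_0^{-1}$ is the flow map of Otto & Villani (2000) and Kim & Milman (2012), with a multimodal equilibrium measure. It is known to differ from optimal transport in general (see Lavenant & Santambrogio, 2022). Mikulincer & Shenfeld (2022), Fathi et al. (2023), and Conforti & Eichinger (2025) prove Lipschitz upper bounds for maps of this type. We know of no published doubly exponential lower bound. The bound of Fathi et al. on manifolds is doubly exponential, and they expect the second exponential to be removable. Our example does not settle that question, because it violates their curvature assumptions.

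**Metastability and methods.** The reduction of a linear Fokker–Planck equation to Kramers' rate equations is classical; see Peletier et al. (2010). Our test functions $H_s$ follow the approach of Evans & Tabrizian (2016). McBride et al. (2026) discuss the resulting slow convergence of Wasserstein gradient flows. These works concern the density rather than the flow map. Our gradient estimate uses Bernstein's method, which Aronson (1969) applied to porous media. Exponential stretching at a stagnation point is standard in fluid mixing (Ottino, 1989).

## B Proofs

Appendices B.1–B.3 prove proposition 2.1. We repeatedly use the following form of the Gagliardo–Nirenberg inequality, which we call *interpolation*. Consider a ball or a space-time cylinder whose dimensions lie between $1/P$ and $P$. If $\|F\|_{C^{k+1}}\le P$ there, then $\|F\|_{C^k}\le P\|F\|_{L^1}^c$.

### B.1 Barriers, Existence and Uniqueness

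Let $D(x)=\operatorname{dist}(x,\{\pm1\}^2)$ and $V=-\log(2\pi\varepsilon p)$. Then
$$D^2/(2\varepsilon)\le V\le D^2/(2\varepsilon)+\log4.$$
With $\vartheta_i=\tanh(|x_i|/\varepsilon)$, we have
$$\Delta V=\frac2\varepsilon-\frac1{\varepsilon^2}\sum_i(1-\vartheta_i^2),\qquad|\nabla V|^2=\frac1{\varepsilon^2}\sum_i(|x_i|-\vartheta_i)^2.$$
Moreover,
$$1-\vartheta_i^2+(|x_i|-\vartheta_i)^2\ge(1-\vartheta_i)^2+(|x_i|-\vartheta_i)^2\ge\tfrac12(|x_i|-1)^2.$$
Hence, for $0<\theta<1$,
$$Le^{\theta V}=\theta\big(\Delta V-(1-\theta)|\nabla V|^2\big)e^{\theta V}\le\frac\theta\varepsilon\Big(2-\frac{(1-\theta)D^2}{2\varepsilon}\Big)e^{\theta V}.\tag{6}$$

The initial ratio is $u_0=2\pi\varepsilon\rho_0e^V$, where $\rho_0$ is a fixed Gaussian. So there are a constant $\kappa>0$ and a number $\delta=c\varepsilon\le1/2$ such that
$$2\delta\le u_0\le W_0:=e^{(1-2\kappa\varepsilon)V}.$$
For $\theta\in\{1-\kappa\varepsilon,1-2\kappa\varepsilon\}$, the last bracket in (6) is at most $-2$ when $D^2\ge8/\kappa$. Thus $(L+1)e^{\theta V}\le K:=e^{C/\varepsilon}$ everywhere. For $\theta=1/2$, the bracket is at most $-2$ outside the four *cores* $\mathcal C=\{D\le4\sigma\}$. Therefore $W=e^{(1-\kappa\varepsilon)V}+Ke^{V/2}$ satisfies
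$$LW\le-W\ \text{ off }\mathcal C,\qquad LW\le e^{C/\varepsilon}\ \text{ on }\mathbb R^2,\qquad\int Wp+\sup_{B_R}W\le e^{C/\varepsilon}.\tag{7}$$
Also $W_0\le W$, and $W_0/W\to0$ at infinity.

**Existence.** Solve (1) on large balls with boundary value $2\delta$ and initial value $2\delta+\chi(u_0-2\delta)$, where $\chi$ is a smooth cutoff. The maximum principle gives $u\ge2\delta$, so $\delta\le a\le1$ and the equation is uniformly parabolic. The function
$$F=K(1-e^{-\delta t})/\delta+e^{-\delta t}W_0$$
dominates $w$ on the parabolic boundary and satisfies
$$(\partial_t-aL)F\ge e^{-\delta t}\big((1-a)K+(a-\delta)W_0\big)\ge0.$$
So $w\le F$. Local estimates for uniformly parabolic equations in divergence form (Ladyženskaja et al., 1968, Chapter V) give a smooth limit as the balls grow. Since $u\le2w+2$, it satisfies
$$2\delta\le u\le e^{C/\varepsilon}W_0\qquad\text{for all }t\ge0.\tag{8}$$

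**Uniqueness.** The function $W_0p$ has Gaussian tails. For cutoffs $\chi_R=\chi(\cdot/R)$, the functions $L\chi_R$ are bounded uniformly in $R\ge1$ and have supports escaping to infinity. This justifies the integrations by parts in this paper and gives $\int up=1$.

Two smooth positive solutions bounded by multiples of $W_0$ satisfy Kato's inequality $\partial_t|u-\tilde u|\le L|w-\tilde w|$. Testing it against $\chi_Rp$ and letting $R\to\infty$ proves uniqueness in this class. □

### B.2 Polynomial Bounds on Derivatives

**The gradient.** By (8), $|q|\le1/k$ on $[0,\infty)\times B_{R+2}$ for some $k=c\varepsilon\le1$. Put
$$G=|\nabla q|,\qquad\bar a=1-a=\frac{da}{dq},\qquad\mathcal D=\partial_t-a\Delta-(ab+2\nabla q)\cdot\nabla.$$
Equation (1) gives
$$\mathcal Dq=-G^2,\qquad\mathcal Dq_i=\bar a\,q_iLq+a\,\partial_ib\cdot\nabla q.$$
At a point where $G>0$, choose the first axis along $\nabla q$. Because the dimension is two,
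$$\begin{aligned}\mathcal D\log G&=\frac{a(q_{11}^2-q_{22}^2)}{G^2}+\bar a(q_{11}+q_{22}+b\cdot\nabla q)+a\,\partial_1b_1\\&\le\frac{aq_{11}^2}{G^2}+\bar aq_{11}+\frac{\bar a^2}{4a}G^2+P(1+G).\end{aligned}$$
The inequality follows by maximizing over $q_{22}$.

Let $\psi=1-|x|^2/(R+2)^2$, and consider
$$F=\log G-\phi(q)+\log\psi,\qquad\phi(q)=-\tfrac12\log a-\tfrac k2q.$$
Here $\phi'=-\bar a/(2a)-k/2$ and $\phi''=\bar a/(2a^2)$. The quantities $|\phi'|$ and $e^{\pm\phi}$ are at most $P$.

Suppose that the maximum of $F$ over a finite time horizon is attained at a positive time. At that point, $\mathcal DF\ge0$ and $q_{11}=\phi'G^2-G\psi_1/\psi$. Since $\mathcal D\phi(q)=-(\phi'+a\phi'')G^2$, we obtain
$$0\le\Big[a\phi'^2+(1+\bar a)\phi'+a\phi''+\frac{\bar a^2}{4a}\Big]G^2+P\Big(\frac G\psi+\frac1{\psi^2}\Big).$$
Substituting $\phi'$ and $\phi''$, the bracket equals $ak^2/4-k/2\le-k/4$. Hence $\psi G\le P$ at the maximum. The same bound holds at time zero, because $G\le|\nabla\log u_0|\le P$ there. It follows that $G\le P$ on $[0,\infty)\times B_{R+1}$.

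**Higher derivatives.** We now have $|\partial_tq-a\Delta q|\le P$ with $a\le1$. On a ball of radius $1/2$ about $x_*\in B_{R+1/2}$, compare $q$ for $t\ge t_*$ with
$$q(t_*,x_*)\pm P\Big(r+\frac{|x-x_*|^2+5(t-t_*)}r\Big),\qquad0<r\le1.$$
Taking $r=\sqrt{t-t_*}$ gives $|q(t,x_*)-q(t_*,x_*)|\le P\sqrt{t-t_*}$ for $t-t_*\le1$.

For $x_*\in B_R$, let $q_*,a_*$ be the values of $q,a$ at $(t_*,x_*)$. Rescale by
$$y=\frac{x-x_*}r,\qquad\tilde t=\frac{a_*(t-t_*)}{r^2},\qquad\tilde q=\frac{q-q_*}{a_*}.$$
The equation becomes
$$\partial_{\tilde t}\tilde q=\frac a{a_*}\big(\Delta\tilde q+rb\cdot\nabla\tilde q\big)+|\nabla\tilde q|^2.$$
Choose $r=1/P$ sufficiently small. On the unit cylinder intersected with $\{t\ge0\}$, the functions $\tilde q$ and $\nabla\tilde q$ are then bounded, $\tilde q$ is uniformly Hölder, and $a/a_*\in[1/2,3/2]$. The coefficient $a/a_*$ is a function of $\tilde q$ with bounded derivatives. The drift and, if the cylinder meets $t=0$, the initial datum also have bounded derivatives.

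All these bounds are independent of $\varepsilon$ and $t_*$. Local parabolic $L^p$ and Schauder estimates (Ladyženskaja et al., 1968, Chapter IV) therefore bound each derivative of $\tilde q$ at the centre by a constant. Scaling back proves part 2. □

### B.3 Convergence of Training

Let $\mathrm{KL}(t)=\int(u\log u)\,p$. Then $\mathrm{KL}(0)\le C/\varepsilon$, and (1) gives
$$-\mathrm{KL}'(t)=\mathcal I(t):=\int\frac{a|\nabla u|^2}u\,p=\int(\nu+u)|\nabla q|^2p.\tag{9}$$

We use three standard facts about the logarithmic Sobolev inequality (Bakry et al., 2014):

- A $1$-strongly convex potential gives the inequality with a universal constant.
- Adding a function of oscillation $\ell$ to the potential multiplies the constant by at most $e^\ell$.
- The inequality tensorizes.

Fix $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(y)=y^2/2$ on $[-1,1]$. For small $\varepsilon$, the potential $(|y|-1)_+^2/(2\varepsilon)+\zeta(y)$ is $1$-strongly convex. It differs from $-\log p_1$ by a function of oscillation at most $1/(2\varepsilon)+C$. Hence $\mathrm{KL}\le Ce^{1/(2\varepsilon)}\mathcal I/\delta$, and
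$$\mathrm{KL}(t)\le(C/\varepsilon)\exp\big(-c\varepsilon e^{-1/(2\varepsilon)}t\big).$$
Pinsker's inequality bounds $\|u-1\|_{L^1(p)}$ by $\sqrt{2\mathrm{KL}}$. We also have $|q-\log(\nu+1)|\le|u-1|/\delta$, and $p\ge e^{-C/\varepsilon}$ on $B_R$. Interpolation now proves part 3.

For part 4, Cauchy–Schwarz and (9) give
$$\int_0^\infty\!\!\int|v|\rho_t\,dx\,dt\le\sum_{j\ge0}\mathrm{KL}(j)^{1/2}<\infty.$$
Suppose a continuous curve of probability measures solves the continuity equation with a smooth velocity that is integrable in this sense. Then almost every characteristic exists globally, and the characteristics transport the initial measure along the curve (Ambrosio et al., 2008, Proposition 8.1.8). Thus $g_t(z)$ has law $\rho_t$, and almost every trajectory has finite length. Its limit has law $p$.

If a trajectory stays in $B_R$, part 3 shows that $\int_0^\infty\|v\|_{C^1(B_{R+1})}dt<\infty$. By Grönwall's inequality, nearby trajectories stay in $B_{R+1}$, and their positions and Jacobians converge uniformly. □

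### B.4 Proof of Lemma 2.2

The function $\int_y^\infty fp_1$ is even and nonnegative. It vanishes for $|y|\ge3/2$, and on $|y|\le1/2$ it is a constant equal to $1/2+O(\omega)$. Thus $H$ is nondecreasing, $|H|\le1$, and $(p_1H')'/p_1=-f/T$.

For $|\varepsilon\xi|\le1/2$,
$$TH'(\varepsilon\xi)=\big(\tfrac12+O(\omega)\big)\sqrt{2\pi\varepsilon}\,e^{1/(2\varepsilon)}\,e^{\varepsilon\xi^2/2}\operatorname{sech}\xi,$$
and $e^{\varepsilon\xi^2/2}\operatorname{sech}\xi\le2e^{-3|\xi|/4}$. For $1/2\le|y|\le3/2$, we have $TH'(y)\le Ce^{1/(8\varepsilon)}$.

Integrating and using $\int_0^\infty\operatorname{sech}=\pi/2$ gives the asymptotics of $T$. The same formulas give the convergence to $h$, the bounds on $|y|\ge1/2$, and $|H'|\le C/\varepsilon$. Higher derivatives are bounded by differentiating the equation for $H$. □

### B.5 Proof of Theorem 3.1

Fix $t\ge t_0$.

**Step 1: the solution is flat on the cores during some interval.** By (9), $\int_0^\infty\mathcal I\le C/\varepsilon$. So $[t-t_0,t]$ contains an interval $I=[t',t'']$ of length $\varepsilon^{-4}$ with $\int_I\mathcal I\le P/t_0\le\omega$.

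On the cores, $(\nu+u)p\ge1/P$. Hence $\nabla q$ has $L^2(I\times\mathcal C)$ norm at most $\omega$. Interpolation gives $|\nabla q|+\|\nabla^2q\|\le\omega$ there, and (1) gives $|\partial_tq|\le\omega$. Thus $q$ oscillates by at most $\omega$ on the product of $I$ with each core.

Each core has $p$-mass at least $1/5$, and $\int up=1$. Therefore $u\le6$ on $I\times\mathcal C$. Put $c_s=w(t',s)$ and $F=w-\sum_sc_sH_s$. Then
$$|F|\le\omega\ \text{ on }I\times\mathcal C,\qquad|(\partial_t-aL)F|\le C/T,\qquad|F|\le e^{C/\varepsilon}W_0,$$
where the last two bounds hold everywhere.

**Step 2: the estimate spreads from the cores.** We apply the maximum principle for $\partial_t-aL$ to $\pm F$, with $\ell$ as the time variable. On $I\times(\mathbb R^2\setminus\mathcal C)$, use the barrier
$$\omega+C(\ell-t')/T+e^{C/\varepsilon}e^{-\delta(\ell-t')}W.$$
Its last term is a supersolution by (7) and $a\ge\delta$. It dominates $|F|$ at infinity because $W_0/W\to0$. Since $\delta|I|=c\varepsilon^{-3}$, we obtain $|F(t'')|\le\omega+e^{-1/\varepsilon^2}W$.

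On $[t'',t]\times\mathbb R^2$, use the barrier
$$\omega+e^{-1/\varepsilon^2}W+\big(C/T+e^{C/\varepsilon-1/\varepsilon^2}\big)(\ell-t''),$$
which is admissible by the second bound in (7). As $t-t''\le\sqrt T$,
$$|F(t)|\le\omega+e^{-1/\varepsilon^2}W.\tag{10}$$

**Step 3: identifying the coefficients.** By (7), (10) and lemma 2.2, $w(t)$ is within $\omega$ of $\sum_sc_s\mathbf 1_{Q_s}$ in $L^1(p)$. The function $\beta^{-1}$ is $1/\delta$-Lipschitz on the range of $w$. So $u(t)$ is within $\omega$ of $\sum_s\beta^{-1}(c_s)\mathbf 1_{Q_s}$.

Integrating against $4H_sp$ gives $U_s(t)=\beta^{-1}(c_s)+O(\omega)$. This proves (3), and also (4) in the supremum norm. In particular $u(t)\le C$ on $B_R$, so each spatial derivative of $w(t)$ is bounded there by $P$. Interpolation gives (4) in $C^2$.

Finally, $T\dot U_s=\int w\,(4TLH_s)\,p$, and
$$4TLH_s=-s_1f(x_1)\big(1+s_2H(x_2)\big)-s_2f(x_2)\big(1+s_1H(x_1)\big).$$
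This function is bounded by $4$. Up to $\omega$ in $L^1(p)$, it equals $-4$ on $Q_s$, $2$ on the adjacent quadrants, and $0$ on the opposite one. Each quadrant has $p$-mass $1/4$, which gives (5). □

### B.6 Proof of Lemma 4.1

Extend $e$ to the plane by clipping each coordinate of $y$ to $[-r,r]$. The Lipschitz bounds are preserved, and $|e_i|\le3\eta\lambda r<\lambda r$. Hence the strip $\{|y_2|<r\}$ and the half-planes $\{y_1\ge r\}$ and $\{y_1\le-r\}$ are forward invariant.

Let $(X_1,X_2)$ be the difference of two trajectories. Whenever $|X_2|\le X_1$,
$$(1-2\eta)\lambda X_1\le\dot X_1\le(1+2\eta)\lambda X_1.$$
When $|X_2|=X_1>0$, we also have $\frac d{dt}|X_2|\le(-1+2\eta)\lambda X_1<0$. So this cone is forward invariant.

Fix a horizontal line in the strip. The map from the initial to the final value of $y_1$ is an increasing bijection of $\mathbb R$, with difference quotients between $e^{(1-2\eta)\Theta}$ and $e^{(1+2\eta)\Theta}$. The preimage of $(-r,r)$ therefore has length at least $2re^{-(1+2\eta)\Theta}$. By the invariance of the strip and the half-planes, its points are exactly those on the line that never leave the square.

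Integrating over the lines gives the area bound. The lower bound on difference quotients gives the Jacobian bound. □

### B.7 Proof of Theorem 4.2

After reflecting a coordinate, we may assume $\varrho>0$. By uniqueness, $u(t,-x)=u(t,x)$. Hence $v(t,0)=0$ and $0\in\Omega$.

**Step 1: the imbalance.** Put $m(t)=\int H(x_1)H(x_2)\rho_t$. Evenness gives $U_s=1+s_1s_2m$. For a centred Gaussian pair with correlation $\varrho$, the expected product of the signs is $\frac2\pi\arcsin\varrho$. Together with (2), this gives $m(t_0)\to m_0$.

For $t\ge t_0$, equation (5) reads $T\dot m=-2M(m)+O(\omega)$. The function $M$ is odd and satisfies $1/4\le M'\le1$. Grönwall's inequality therefore gives
$$m(\ell T)\to\bar m(\ell)\ \text{ locally uniformly in }\ell\ge0,\qquad|m(t)|\le Ce^{-t/(2T)}+\omega.\tag{11}$$

**Step 2: the saddle.** For $t\ge t_0$, estimate (4) becomes
$$w=\beta(\bar U(m))+M(m)H(x_1)H(x_2)+O(\omega)\qquad\text{in }C^2(B_1).$$
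Recall that $v=-\nabla w/u$ and $\nabla w(t,0)=0$. Use the orthonormal basis $(1,-1)/\sqrt2$, $(1,1)/\sqrt2$. At $x=0$ we obtain
$$\nabla v(t,x)=\begin{pmatrix}\lambda(t)&0\\0&-\lambda(t)\end{pmatrix}+O(\omega),\qquad\lambda(t)=H'(0)^2\,\frac{M(m(t))}{\bar U(m(t))}.\tag{12}$$
Since $\|\nabla^2v\|\le P$, this holds throughout the ball of radius $r_0=e^{-1/\varepsilon}$.

**Step 3: the total stretching.** Put $N(t)=\sup_{B_{r_0}}\|\nabla v(t,\cdot)\|$ and $t_1=\varepsilon^{-4}T$. By proposition 2.1,
$$\int_0^{t_0}N\le Pt_0=o(\Gamma),\qquad\int_{t_1}^\infty\|v\|_{C^1(B_R)}\,dt\le e^{C/\varepsilon-c\varepsilon^{-3/2}}\le1.\tag{13}$$
On $[t_0,t_1]$ we have $N=|\lambda|+O(\omega)$, and $\omega t_1=o(\Gamma)$. Lemma 2.2 and the definition of $\Lambda$ give
$$TH'(0)^2\sim\Big(\frac{\pi\varepsilon}2\Big)^{3/2}e^{1/(2\varepsilon)}\,\frac4{\pi^2\varepsilon^2}=\Gamma,\qquad\Lambda'=\frac{M(\bar m)}{\bar U(\bar m)}.$$
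Using both parts of (11), we conclude that for fixed $0\le\tau_1\le\tau_2\le\infty$,
$$\int_{\tau_1T}^{\tau_2T}N\,dt=\big(\Lambda(\tau_2)-\Lambda(\tau_1)+o(1)\big)\Gamma.\tag{14}$$

Along a trajectory, $\partial_tJ_{g_t}=\nabla v\,J_{g_t}$. Thus (14) gives the upper bound in part 1. Along a trajectory in $B_R$, proposition 2.1 and (13) give $\log\|J_{g_t}\|\le C+Pt_1$, which is part 3.

**Step 4: the lower bounds.** Fix a finite $\tau'\in(0,\tau]$ and $\eta\in(0,1/4]$. Set
$$\Theta=\int_{t_0}^{\tau'T}\lambda=(\Lambda(\tau')+o(1))\Gamma,$$
$$\mathcal R=\int_0^{t_0}N+\int_{\tau'T}^{\tau T}N=(\Lambda(\tau)-\Lambda(\tau')+o(1))\Gamma.$$
On $[t_0,\tau'T]$, (11) gives $\lambda\ge c\varepsilon^{-2}$. By (12), lemma 4.1 applies on this interval with $r=\frac12r_0e^{-\mathcal R}$.

Let $E$ be the resulting set of positions at time $t_0$. It contains the origin. Since $|v(t,x)|\le N(t)|x|$ on $B_{r_0}$, Grönwall's inequality, applied forwards and backwards, keeps the trajectories through $E$ inside $B_{r_0}$ during all of $[0,\tau T]$.

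Along these trajectories, the two remaining time intervals can together reduce the Jacobian norm by at most a factor $e^{\mathcal R}$. Hence
$$\|J_{g_{\tau T}}(z)\|\ge c\,e^{(1-2\eta)\Theta-\mathcal R}\qquad\text{whenever }g_{t_0}(z)\in E.\tag{15}$$
By (8), $\rho_{t_0}\ge e^{-C/\varepsilon}$ on $B_1$. The area bound in lemma 4.1 shows that these latent points have probability at least $\exp\big(-(1+2\eta)\Theta-2\mathcal R-C/\varepsilon\big)$. Therefore
$$\log\mathbb E\|J_{g_{\tau T}}(z)\|^\alpha\ge\big(\alpha(1-2\eta)-1-2\eta\big)\Theta-(\alpha+2)\mathcal R-C/\varepsilon.$$
Divide this inequality, and the logarithm of (15) at $z=0$, by $\Gamma$. Let $\sigma\to0$, then $\eta\to0$ and $\tau'\uparrow\tau$. This proves part 2 and the lower bound in part 1. □

### B.8 Proof of Theorem 4.3

Let $B(y)=k_0+k_1y_1+k_2y_2+k_{12}y_1y_2$ be the function with corner values $B(s)=\beta(4\rho_0(Q_s))$. Taking differences along the four edges, the hypothesis gives $|k_1|,|k_2|<|k_{12}|$. So $B$ has a critical point $(-k_2/k_{12},-k_1/k_{12})$ in $(-1,1)^2$.

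Define
$$w^*(\xi)=B(h(\xi_1),h(\xi_2)),\qquad v^*=-\nabla w^*/\beta^{-1}(w^*).$$
The function $h$ is a diffeomorphism from $\mathbb R$ onto $(-1,1)$. Hence $v^*$ has a zero $\xi^*$ at which $\nabla v^*$ is symmetric, with zero diagonal and eigenvalues $\pm\lambda^*$ for some $\lambda^*>0$.

In the variables $\xi=x/\varepsilon$ and $t/\varepsilon^2$, the particle velocity is $\varepsilon v(t,\varepsilon\xi)$. For $t_0\le t\le\tau_*T$, estimates (2) and (4) and lemma 2.2 give
$$\varepsilon v(t,\varepsilon\xi)=v^*(\xi)+O(\tau_*)+o(1)\qquad\text{in }C^1\text{ near }\xi^*.$$
Take a small square centred at $\xi^*$, with sides along the eigenvectors, and then take $\tau_*$ small. Lemma 4.1 applies with $\lambda=\lambda^*$ and $\eta=1/4$. On a set of positive area, the flow map $\Phi$ from time $t$ to time $t'$ therefore keeps particles in the square and satisfies
$$\|J_\Phi\|\ge\exp\big(\lambda^*(t'-t)/(2\varepsilon^2)\big).$$

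On this square and during these times, both $u$ and $p/p(0)$ lie between positive constants. Hence $\det J_\Phi=\rho_t/(\rho_{t'}\circ\Phi)\le C$. In two dimensions this gives
$$\|J_\Phi\|\|J_\Phi^{-1}\|=\frac{\|J_\Phi\|^2}{\det J_\Phi}\ge c\exp\big(\lambda^*(t'-t)/\varepsilon^2\big).$$
A set of positive area contains $g_t(z)$ for some $z\in\Omega$, and there $J_\Phi=J_{g_{t'}}(z)J_{g_t}(z)^{-1}$. Condition numbers are submultiplicative and invariant under inversion, which proves the first claim. The second follows by taking $t=t_0$ and $t'=\tau_*T$, since $T/\varepsilon^2\sim\pi^2\Gamma/4$. □
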